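# A universal random projection for linear and semidefinite problems with linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poirion, Lourenço and Takeda aggregate the $m$ linear inequalities of a linear or semidefinite program with one particular non-negative random matrix, and bound the loss in optimal value. We construct a random $0/1$ matrix that competes, on every instance, with every projection that treats the inequalities symmetrically. If such a projection with $k$ rows achieves some bound, even with signed entries and slack variables, then our matrix achieves it to accuracy $\varepsilon$ with $\tilde O(k^2)$ inequalities and no slack variables. This size is independent of the number $n$ of variables, and polylogarithmic in $m$, $1/\varepsilon$ and a condition number. The exponent $2$ cannot be lowered below $3/2$. Against non-negative projections we also obtain an exact result with $\tilde O(kn)$ rows, valid for constraints in any closed convex cone.

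## 1. Introduction

The Johnson–Lindenstrauss Lemma makes it possible to replace the equality constraints of a linear program (LP) by a few random combinations, with a controlled change in optimal value [20]. For inequalities, the combinations must be non-negative to guarantee a relaxation. Given $A\in\mathbb R^{m\times n}$ and a non-negative matrix $S$, consider the pair

$$
\mathcal P\left\{\begin{array}{ll}\min & c^\top x\\ & Ax\ge b\\ & x\in X\end{array}\right.
\qquad\qquad
\mathcal P_S\left\{\begin{array}{ll}\min & c^\top x\\ & SAx\ge Sb\\ & x\in X.\end{array}\right.
$$

The convex set $X$ carries all other constraints, including the semidefinite ones. The optimal values satisfy $v(\mathcal P_S)\le v(\mathcal P)$.

Poirion, Lourenço and Takeda [13] take for $S$ the entrywise square of a Gaussian matrix, and compress the semidefinite blocks by Gaussian congruences. Their main theorem bounds the projected value from below. It requires an optimal multiplier with no zero entry, and its error grows with the ratio of the largest entry to the smallest. The matrix itself can also lose a constant fraction of the value on a problem with one variable (Section 5.2).

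We prove a guarantee that includes every bound obtainable for that matrix, or for any other symmetric projection. For a real $k\times m$ matrix $\Phi$, let

$$
\mathcal R_\Phi:\qquad \min\{c^\top x:\ \Phi(Ax-b-s)=0,\ s\ge0,\ x\in X\}.
$$

This is the tightest relaxation that sees $Ax-b$ only through $\Phi(Ax-b)$. In particular, $v(\mathcal P_\Phi)\le v(\mathcal R_\Phi)$ when $\Phi\ge0$. It has $m$ extra variables, which is why it is set aside in [13].

Call a random $\Phi$ *exchangeable* if its law is invariant under permutations of the columns. The law may otherwise be tailored to the instance. Some restriction is necessary, since an optimal multiplier is a one-row projection with no loss. This one is harmless for methods that ignore the data, because they can first renumber the constraints at random.

Our main result, Theorem 12, gives a $0/1$ matrix $S$ with $\tilde O(k^2)$ rows such that, for every instance satisfying Hypothesis 8 and every exchangeable $\Phi$ with $k$ rows,

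$$
\mathbb P\big(v(\mathcal R_\Phi)\ge\tau\big)\ge\tfrac12
\quad\Longrightarrow\quad
\tau-\varepsilon(c^\top x_0-\tau)\le v(\mathcal P_S)\le v(\mathcal P)
$$

with high probability. Here $x_0$ is a strictly feasible point. The size of $S$ does not depend on $n$. This matters because [13] works in the regime $m=O(n)$, where a factor $n$ would rule out any reduction.

The proof studies the convex set $Y$ of multipliers that certify the bound $\tau$. If a randomly permuted $k$-dimensional subspace meets $Y$, then a random vertex of a suitable cube is close to $Y$. Hash buckets can correct the remaining error, and the cube absorbs the noise created by their collisions.

Let us turn to related work. Projections of equality constraints were extended to symmetric cones in [12], and to general convex domains by Dey and Xu [8]. Dey and Xu also aggregate inequalities with a signed Gaussian matrix. The resulting problem is not a relaxation, so it lies outside our comparison, and they recover both bounds only at the price of a bias. Compression of semidefinite blocks is studied in [3, 9], and projection of variables in [21]. Each of these works analyzes a specific family of distributions. We know of no earlier instance-by-instance comparison with all of them.

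Our matrix combines the Count-Min sketch [7] with subsampling at geometric rates [10]. Similar constructions approximate all symmetric norms [2, 15], for a fixed vector or with a size polynomial in $n$. Here the aggregated inequalities must themselves exclude every point of a convex set of arbitrary dimension. Other borrowed ideas are credited where they are used.

Section 2 contains the concentration inequalities, and Section 3 the properties of projection matrices. Section 4 proves the main theorem. Section 5 treats problems with few variables and compares the bounds. Our notation is as follows.

| Notation | Convention |
|---|---|
| $C,\ C_0,\ C_1,\ c_0$ | positive absolute constants; $C$ may change between occurrences |
| $\xi$ | a vector of independent uniform signs |
| $\theta\circ U$ | the array $U$ with row $i$ multiplied by $\theta_i$ |
| $u_+,\ u_-,\ u_J$ | positive part, negative part, restriction to $J$ |
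| $\operatorname{avg}_Ju$ | the average of $u$ over $J$ |
| $\operatorname{dev}_Ju$ | $\min_{a\in\mathbb R}\operatorname{avg}_J\lvert u-a\rvert$ |
| $t$-net of $W$ | a finite set within $\ell_\infty$-distance $t$ of every point of $W$ |

## 2. Concentration inequalities

We first recall four standard facts.

**Proposition 1.**

1. (Bernstein [19].) If the $X_i$ are independent and centered, with $|X_i|\le M$ and total variance at most $V$, then $\mathbb P(|\sum X_i|>t)\le2\exp(-t^2/(2V+2Mt/3))$.
2. (Talagrand [17].) For $\mathcal A\subseteq\{\pm1\}^I$, we have $\mathbb E\operatorname{dist}_2(\xi,\operatorname{conv}\mathcal A)^2\le16\ln(1/\mathbb P(\xi\in\mathcal A))$.
3. (Matrix Chernoff [18].) If the $X_i$ are independent $q\times q$ matrices with $0\preceq X_i\preceq RI$ and $\sum\mathbb EX_i\succeq\mu I$, then $\sum X_i\succeq\frac\mu2I$ except with probability $qe^{-\mu/(8R)}$.
4. (Negative association [11].) Let $\mathsf x$ be obtained from a fixed vector by independent uniform permutations inside the cells of a partition. If $\theta\ge0$ or $\theta\le0$, then $\mathbb Ee^{\langle\theta,\mathsf x\rangle}\le\prod_i\mathbb Ee^{\theta_i\mathsf x_i}$.

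For non-negative arrays, let $h(U,V)=\|\sqrt U-\sqrt V\|_F$ be the Hellinger distance, with entrywise square roots. Its square is jointly convex and at most $\sum|U_{ij}-V_{ij}|$. Hence $h(\cdot,Z)^2$ is convex whenever $Z$ is.

The next two lemmas share the following setting. The set $I$ has at most $m$ elements and is partitioned into cells by $\mathcal C$. Each column of $U\in\mathbb R_+^{I\times q}$, where $q\le4$, varies by at most $t$ on each cell. The permutation $\varpi$ is uniform among those preserving every cell. Finally, $Z\subseteq\mathbb R_+^{I\times q}$ is convex and

$$\mathbb P(\varpi U\in Z)\ge e^{-H},\qquad H\ge1 .$$

We write $\operatorname{avg}_{\mathcal C}U$ for the array obtained by averaging the rows over each cell.

**Lemma 2.** We have $h(\operatorname{avg}_{\mathcal C}U,Z)^2\le8tH$.

*Proof.* The array $W=\mathbb E[\varpi U\mid\varpi U\in Z]$ belongs to $Z$. Fix a column and subtract its minimum on each cell. Let $\mathsf x\in[0,t]^I$ be the permuted column, $u$ its mean, and $u'$ its mean given $\varpi U\in Z$.

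For $\theta$ of constant sign, Jensen's inequality and Proposition 1(4) give

$$e^{\langle\theta,u'\rangle/t}\le e^H\prod_i\mathbb Ee^{\theta_i\mathsf x_i/t}\le\exp\Big(H+\frac1t\sum_iu_i(e^{\theta_i}-1)\Big).$$

Since $\theta_i\ge1-e^{-\theta_i}$, it follows that

$$\sum_i\big[u_i'(1-e^{-\theta_i})-u_i(e^{\theta_i}-1)\big]\le tH.$$

The choice $e^{\theta_i}=\sqrt{u_i'/u_i}$ turns the bracket into $(\sqrt{u'_i}-\sqrt{u_i})^2$. (Take a limit if $u_i'=0$, and note that $u_i=0$ forces $u'_i=0$.) Use this choice first where $u_i'>u_i$, then where $u_i'<u_i$, with $\theta_i=0$ elsewhere. This gives $h(u,u')^2\le2tH$. Adding the minima back can only decrease $h$. Sum over the columns. ∎

The second lemma keeps part of the fluctuation, in the form of independent signs. Split each cell, of size $a$ say, into an upper part of size $\lceil a/2\rceil$ and a lower part. Let $U^\uparrow$ and $U^\downarrow$ be the cell-constant arrays of averages over these parts, with $U^\downarrow=U^\uparrow$ if $a=1$. Put

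$$M=\tfrac12(U^\uparrow+U^\downarrow),\qquad\Sigma=\tfrac12(U^\uparrow-U^\downarrow).\tag{1}$$

**Lemma 3.** We have $\mathbb E\,h(M+\frac12\xi\circ\Sigma,Z)^2\le Ct\,(H+|\mathcal C|\ln(m+1))$.

*Proof.* Associate with $\varpi$ the sign pattern equal to $+1$ on the images of the upper parts and $-1$ elsewhere. Let $\mathcal A$ consist of the patterns given which $\varpi U\in Z$ has probability at least $e^{-H}/2$. The pattern of $\varpi$ lies in $\mathcal A$ with probability at least $e^{-H}/2$. Since $\binom a{\lceil a/2\rceil}\ge2^a/(a+1)$,

$$\mathbb P(\xi\in\mathcal A)\ge\tfrac12e^{-H}(m+1)^{-|\mathcal C|}.$$

Conditionally on a pattern $\theta\in\mathcal A$, Lemma 2 applies to the split cells and gives $h(M+\theta\circ\Sigma,Z)^2\le16tH$. By convexity, this holds for all $\theta\in\operatorname{conv}\mathcal A$.

Let $\theta(\xi)$ be the point of $\operatorname{conv}\mathcal A$ nearest to $\xi$, and let $\theta'=\frac12(\theta(\xi)+\mathbb E\theta(\xi))$. Then $\theta'\in\operatorname{conv}\mathcal A$, and Proposition 1(2) gives

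$$\mathbb E\|\tfrac12\xi-\theta'\|_2^2\le\mathbb E\|\xi-\theta(\xi)\|_2^2\le C(H+|\mathcal C|\ln(m+1)).$$

Entrywise, $|\Sigma|\le\min(M,t/2)$. From $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ we obtain

$$h(M+\tfrac12\xi\circ\Sigma,\ M+\theta'\circ\Sigma)^2\le qt\|\tfrac12\xi-\theta'\|_2^2 .$$

The triangle inequality completes the proof. ∎

## 3. Properties of random projection matrices

We begin with two facts about the row space of an arbitrary projection. The first finds half of the coordinates on which no leverage score is large. It is similar in purpose to the row reweighting of [6].

**Lemma 4.** Let $L\subseteq\mathbb R^m$ be a subspace of dimension $q\ge1$, let $0<\lambda<1$, and put $F_0=q\ln(1+\lambda^{-2})$. Let $I\subseteq[m]$ satisfy $|I|\ge48F_0\ln(4q)$. Then there are $J\subseteq I$ with $|J|=\lceil|I|/2\rceil$ and an orthogonal projector $P$ of $\mathbb R^J$, of rank at most $q$, such that

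$$P_{ii}\le24F_0/|J|\quad(i\in J),\qquad\|y_J-Py_J\|_2\le\lambda\|y\|_2\quad(y\in L).$$

*Proof.* Let $a_1,\dots,a_m$ be the rows of a matrix whose columns are an orthonormal basis of $L$. For $B\subseteq I$, put

$$G(B)=\lambda^2I_q+\sum_{i\in B}a_ia_i^\top,\qquad F(B)=\ln\det(G(B)/\lambda^2)\in[0,F_0].$$

Set $R=2F_0/|I|$, and choose $B$ maximizing $R|B|-F(B)$. Comparison with $I$ shows that $|B|\ge|I|/2$. For $i\in B$, comparison with $B\setminus\{i\}$ gives

$$a_i^\top G(B)^{-1}a_i\le-\ln(1-a_i^\top G(B)^{-1}a_i)=F(B)-F(B\setminus\{i\})\le R.$$

Form $B'$ by keeping each element of $B$ with probability $1/3$. Apply Proposition 1(3) after conjugating by $G(B)^{-1/2}$ and splitting the deterministic term into small pieces. It gives $G(B')\succeq G(B)/6$ except with probability $qe^{-1/(24R)}\le1/4$. By Markov's inequality, $|B'|\le|I|/2$ with probability at least $1/3$.

Some $B'$ therefore has both properties. Enlarge it inside $B$ to a set $J$ of the required size. Then $a_i^\top G(J)^{-1}a_i\le6R$ for $i\in J$.

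Let $Q$ have rows $a_i$, $i\in J$. Let $P$ project onto its left singular vectors with singular value at least $\lambda$. Then $P\preceq2QG(J)^{-1}Q^\top$, and $Q-PQ$ has operator norm at most $\lambda$. Both claims follow. ∎

The second fact is a version of the entropy estimate of Bourgain, Lindenstrauss and Milman [4].

**Lemma 5.** Let $P$ be an orthogonal projector of $\mathbb R^N$ with $P_{ii}\le\Lambda/N$, and let $W=\{u:Pu=u,\ \|u\|_1\le3N\}$. Then $W\subseteq[-3\Lambda,3\Lambda]^N$. For $1\le t\le\Lambda$, the set $W$ has a $t$-net of size at most $(2N+1)^{10\lceil\Lambda/t\rceil}$.

*Proof.* The first claim follows from $|P_{ij}|\le\Lambda/N$.

Each $u\in W$ is a convex combination of $0$ and the vectors $\pm3NPe_i$. Sampling $r=\lceil\Lambda/t\rceil$ of them (Maurey's argument) shows that some average $u'$ satisfies $\|u-u'\|_2^2\le9N\Lambda/r$.

While some $|u_i-u_i'|$ exceeds $t$, add $\operatorname{sign}(u_i-u_i')(tN/\Lambda)Pe_i$ to $u'$. Each step lowers $\|u-u'\|_2^2$ by at least $t^2N/\Lambda$, so there are at most $9r$ steps. The final vector is determined by $10r$ choices among $2N+1$ options. ∎

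We now turn to hashing. Let $I$ be a set of at most $m$ indices, partitioned into *blocks*. A *table* assigns an independent uniform value $\chi(i)\in[w]$ to each $i\in I$. Its *buckets* are the indicator vectors of the sets $\{i\in J:\chi(i)=a\}$, for each block $J$ and each $a\in[w]$.

For $D\ge1$, define the norm

$$\|v\|_D=\min\{\|v'\|_2/\sqrt D+\|v''\|_1/D:\ v=v'+v''\}.$$

It satisfies $\|v\|_D\le\|v\|_2\le D\|v\|_D$. For the rest of this section, assume $\ell\ge\log_2m\ge1$ and $C_1D\ell^3\le w\le m$, with $C_1$ large. Let $Y\subseteq\mathbb R^I_+$ be convex, let $\beta\ge2$ be a block-constant vector, and suppose that

$$\mathbb Ef(\xi)\le1,\qquad\text{where }f(v)=\operatorname{dist}_D(\beta+v,Y).\tag{2}$$

The map $\alpha\mapsto\mathbb Ef(\alpha\circ\xi)$ is convex and takes the same value at all vertices of $[-1,1]^I$. Hence

$$\mathbb Ef(\alpha\circ\xi)\le\mathbb Ef(\xi)\qquad\text{whenever }\|\alpha\|_\infty\le1.\tag{3}$$

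**Lemma 6.** There is an integer $d\le CD\ell$ with the following property. Let $y\ge0$ satisfy $\|y-\beta\|_D\le12$. With probability at least $1/2$, the buckets of $d$ independent tables have a non-negative combination $p$ such that

$$p\le2y\qquad\text{and}\qquad f(2(p-y))<12.$$

*Proof.* Write $y=\beta+v$. Let $\gamma=c_0/\ell$ with $c_0$ small, and let $E=\{i:|v_i|>\gamma\}$. If $v=v'+v''$, then $\min(v_i^2,\gamma|v_i|)\le4(v_i')^2+2\gamma|v_i''|$. Summing over $i$ gives

$$\|v_{E^c}\|_2^2\le CD,\qquad\|v_E\|_1\le CD\ell,\qquad|E|\le CD\ell^2.\tag{4}$$

*The weights.* Condition on the hash values of $E$. Fix a table $r$ and a block $J$, which we omit from the notation. Call a bucket *occupied* if it meets $E$, and *free* otherwise. By (4), at least $w/2$ buckets are free.

Define $\zeta_r\in\mathbb R^w$ as follows. On an occupied bucket, it is the least $v_j$ over the indices $j\in E$ in that bucket. On the free buckets, it takes the common value that makes its sum zero. By (4), $\|\zeta_r\|_\infty\le12D$, $\|\zeta_r\|_1\le w$, and $|\zeta_r|\le1/32$ on free buckets.

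Let $\Gamma_r$ be the orthogonal projector of $\mathbb R^w$ onto the zero-sum vectors supported on free buckets. For $F\subseteq E^c$, put

$$\omega_r^F=\sum_{j\in F\cap J}v_j\Gamma_re_{\chi_r(j)}.$$

Let $p$ give bucket $a$ of table $r$ the weight $(\beta+\zeta_r(a)+\omega_r^{E^c}(a))/d$.

Each $\omega_r^F(a)$ is a sum of independent centered terms bounded by $\gamma$, with total variance at most $CD/w$. For $i\notin E$, the sum $\frac1d\sum_r\zeta_r(\chi_r(i))$ has independent centered terms bounded by $12D/d$, with total variance at most $12D/d$. Take $d=\lceil CD\ell\rceil$. By Bernstein's inequality, each of these sums exceeds $1/32$ in absolute value with probability at most $m^{-10}$. Thus, for each fixed $F$, except with probability $m^{-6}$,

$$|\omega_r^F(a)|\le\tfrac1{32},\qquad\Big|\frac1d\sum_r\zeta_r(\chi_r(i))\Big|\le\tfrac1{32}\tag{5}$$

for all blocks, all $r$ and $a$, and all $i\notin E$.

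Assume (5) for $F=E^c$. An occupied bucket has weight $\min y_j/d\ge0$, and a free bucket has positive weight. On $E$ we have $p_i\le y_i$. Off $E$ we have $p_i\le\beta+1/16\le2y_i$. So $p$ is a non-negative combination and $p\le2y$.

*The remainder.* Write $p-y=\nu+\varrho$, where $\nu=0$ on $E$ and

$$\nu_i=\frac1d\sum_r\big(\zeta_r+\omega_r^{E^c\setminus\{i\}}\big)(\chi_r(i))\qquad(i\notin E).$$

For $i\in E$, the loss in one table is at most the sum of $|v_i|+|v_j|$ over the other $j\in E$ in its bucket. Hence

$$\mathbb E\|\varrho_E\|_1\le2|E|\,\|v_E\|_1/w\le D/4.$$

For $i\notin E$, we have $\varrho_i=-v_i\frac1d\sum_r[1-\Gamma_r(\chi_r(i),\chi_r(i))]$. Each bracket lies in $[0,1]$ and has mean at most $(|E|+1)/w$. So $\mathbb E\|\varrho_{E^c}\|_2^2\le D/16$. Together these bounds give $\mathbb E\|\varrho\|_D\le1/2$.

*The noise.* We use the standard decoupling argument [19, Section 6.1]. Let $F$ be a uniformly random subset of $E^c$. Define $\nu^F=0$ on $E\cup F$, and elsewhere

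$$\nu_i^F=\frac1d\sum_r(2\zeta_r+4\omega_r^F)(\chi_r(i)).$$

Then $\nu=\mathbb E_F\nu^F$. Given $F$ and the hash values on $E\cup F$, the coordinates of $\nu^F$ are independent. They are centered, because $\zeta_r$ and $\omega_r^F$ have sum zero. Let $\nu'$ be a conditionally independent copy, and put $\alpha=2(\nu^F-\nu')$. By Jensen's inequality and symmetry,

$$\mathbb Ef(2\nu)\le\mathbb Ef(2\nu^F)\le\mathbb Ef(\alpha)=\mathbb Ef(\alpha\circ\xi).$$

By (5), $\|\alpha\|_\infty\le1$ except with probability $2m^{-6}$. In all cases, $f(\alpha\circ\xi)\le f(0)+\|\alpha\|_2\le Cm^{3/2}$. So (2) and (3) give $\mathbb Ef(2\nu)\le2$, and therefore $\mathbb Ef(2(p-y))\le3$.

By Markov's inequality, all the required properties hold with probability at least $3/4-m^{-6}$. ∎

**Lemma 7.** Let $N\ge1$. With probability at least $1/2$, the cone generated by the buckets of $2Nd$ independent tables contains a point within $\ell_\infty$-distance $(3/4)^N(\|\beta\|_\infty+12D)$ of $Y$.

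*Proof.* Since $f(0)\le1$, there is $y_0\in Y$ with $\|y_0-\beta\|_D\le12$. Given $y_j\ge0$ with $\|y_j-\beta\|_D\le12$, apply Lemma 6 to fresh groups of $d$ tables until it succeeds. This gives $p_j\le2y_j$ and a point

$$y_j'=\beta+2(p_j-y_j)+v_j'\in Y,\qquad\|v_j'\|_D\le12.$$

Set

$$y_{j+1}=\tfrac43\big(y_j-\tfrac12p_j+\tfrac14y_j'\big)=\beta+\tfrac23(y_j-\beta)+\tfrac13v_j'.$$

The first expression shows that $y_{j+1}\ge0$, and the second that $\|y_{j+1}-\beta\|_D\le12$.

With probability at least $1/2$, there are $N$ successes among $2N$ groups. In that case

$$(3/4)^Ny_N=y_0+\tfrac14\sum_{j<N}(3/4)^jy_j'-\tfrac12\sum_{j<N}(3/4)^jp_j.$$

Divide by $1+\frac14\sum_{j<N}(3/4)^j$. The right side becomes a point of $Y$ minus a point of the cone. Finally, $\|y_N\|_\infty\le\|\beta\|_\infty+12D$. ∎

## 4. The projected problem

Part (i) of the main theorem needs only the convexity of $X$. Part (ii) uses the following assumptions.

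**Hypothesis 8.** The set $X$ is compact and convex, and there are $x_0\in X$ and $s_0>0$ with $Ax_0-b\ge s_0\mathbf 1$. We put $\kappa=\max_{x\in X}\|Ax-b\|_1/s_0$.

We now define the projection. Given $k\ge1$ and $\eta,\delta\in(0,1/2]$, let

$$\ell=\lceil\log_2(m/\eta)\rceil,\qquad w=\lceil C_0k\ell^{10}\rceil.$$

The constant $C_0$ is chosen last, and no other constant depends on it.

1. Start with $I=[m]$. While $|I|>w$, remove from $I$ a uniformly random subset of size $\lceil|I|/2\rceil$, and call it a block.
2. Let $J_0$ be the remaining set, and take the rows $e_i^\top$ for $i\in J_0$.
3. Draw $w$ independent tables on the blocks, and take all their buckets as rows.

The matrix $S$ consists of $\lceil6\ln(1/\delta)\rceil$ independent copies of this construction. Each copy has at most $\ell$ blocks, all of size at least $w/2$. Thus $S$ has

$$O\big(k^2\ell^{21}\log(1/\delta)\big)\tag{6}$$

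rows. If $m\le w$, then $S$ contains the identity and there is nothing to prove. We therefore assume $m>w$.

### 4.1. Bounding the error on the multipliers

This subsection proves the following geometric statement.

**Proposition 9.** Let $Y\subseteq[0,1]^m$ be convex, and let $L$ be a subspace of dimension at most $k$. Suppose that $\pi L$ meets $Y$ for at least half of the coordinate permutations $\pi$. Then, with probability at least $1-\delta$, there are $z\ge0$ and $y\in Y$ with $\|S^\top z-y\|_\infty\le\eta$.

The main step is to derive condition (2). We do so by averaging over cells at increasing scales. Larger scales involve larger fluctuations but fewer vectors, and the two effects cancel.

**Lemma 10.** Let $I$ be a union of blocks, and let $\pi$ permute each block uniformly and independently. Let $\Lambda\ge1$ be a power of two with $\Lambda\le Ck\ell$. Suppose that $\mathcal F\subseteq[-4\Lambda,4\Lambda]^I$ satisfies:

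- (a) $\operatorname{avg}_J|u|\le3$ and $\operatorname{dev}_Ju\ge1$ for all $u\in\mathcal F$ and all blocks $J$;
- (b) for $1\le t\le\Lambda$, it has a $2t$-net of size at most $\exp(C\ell^2\Lambda/t)$;
- (c) it has a $(1/m)$-net of size at most $\exp(C\ell^2\Lambda)$.

Let $\tilde Y\subseteq\mathbb R^I$ be convex, with $\mathbb P(\pi\mathcal F\cap\tilde Y\ne\emptyset)\ge e^{-C\ell^2}$. Then there are $u\in\mathcal F$, a block-constant $\beta$ with $|\beta-\operatorname{avg}_Ju|\le1/2$ on each block $J$, and $1\le D\le Ck\ell^7$, such that

$$\mathbb E\operatorname{dist}_D\Big(\beta+\frac{\xi}{10\ell},\ \tilde Y\Big)\le\frac1{10\ell}.$$

*Proof.* For $U\in\mathbb R_+^{I\times2}$, let $\Delta U$ be its first column minus its second. Let $Z=\{U\ge0:\Delta U\in\tilde Y\}$. For a pair $V=(V^+,V^-)$ of such arrays, let $V^\xi$ take its $i$th row from $V^+$ or $V^-$ according to the sign $\xi_i$. Define

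$$\Psi(V)=\big(\mathbb E\,h(V^\xi,Z)^2\big)^{1/2}.$$

Then $\Psi^2$ is convex, $|\Psi(V)-\Psi(V')|\le h(V,V')$, and $\Psi(U,U)=h(U,Z)$.

*Step 1: the partitions.* Write $\Lambda=2^N$ and $t_j=2^j$. Note that $N+1\le\ell$. Fix $u\in\mathcal F$.

For $j<N$, take a point $a$ of the $2t_j$-net within $2t_j$ of $u$. Let $\mathcal C_j$ divide each block according to the value of $\lfloor a_i/t_j\rfloor$. Let $\mathcal C_N$ be the partition into blocks. Each $\mathcal C_j$ has at most $C\Lambda/t_j$ cells per block, and $u$ varies by at most $8t_j$ on each cell.

*Step 2: the sequences.* Let $[\,\cdot\,]$ round every entry down to a multiple of $1/m$. This changes $\Psi$ by at most $2$. Take a point $a$ of the $(1/m)$-net within $1/m$ of $u$, and set

$$U_0=(a_+,a_-),\qquad U_{j+1}=[\operatorname{avg}_{\mathcal C_j}U_j].$$

For each $j_*\in\{0,\dots,N\}$, define pairs $V_0,\dots,V_{N+1}$. Start from $V_0=(U_0,U_0)$, and let $V_{j+1}=[\operatorname{avg}_{\mathcal C_j}V_j]$ for $j\ne j_*$.

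At $j=j_*$ we have $V_j=(U_j,U_j)$. Split each cell of $\mathcal C_j$ so that its upper part holds the largest values of $\Delta U_j$. With $M$ and $\Sigma$ from (1), let

$$V_{j+1}=[(M+\tfrac12\Sigma,\ M-\tfrac12\Sigma)].$$

Before rounding, every new entry is a convex combination of old entries from the same cell and column. By induction, $V_j^+$ and $V_j^-$ are entrywise within $9t_j$ of $(u_+,u_-)$, because $9t_j+8t_j+1\le9t_{j+1}$. So the columns of $V_j$ vary by at most $26t_j$ on the cells of $\mathcal C_j$.

As $u$ and $j_*$ vary, there are at most $\exp(C\ell^2\Lambda/t_j)$ possible pairs $(V_j,\mathcal C_j)$. For $j=0$, this follows from (b) and (c). For $j\ge1$, use (b) and the fact that $V_j$ is constant on the cells of $\mathcal C_{j-1}$, with entries in $\frac1m\mathbb Z\cap[0,5\Lambda]$.

*Step 3: a good permutation.* Let $H_j=C'\ell^2\Lambda/t_j$ and $\rho=C''\ell\sqrt\Lambda$, choosing first $C'$ and then $C''$ large. The sets

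$$Z_j=\{V:\Psi(V)\le(j+1)\rho\}$$

are convex. Call $\pi$ *bad* for $(V_j,\mathcal C_j)$ if $\pi V_j\in Z_j$ but $\mathbb P_\varpi(\pi\varpi V_j\in Z_j)<e^{-H_j}$, where $\varpi$ is uniform in the group preserving the cells of $\mathcal C_j$.

Conditioning on the coset of this group shows that $\pi$ is bad for a given pair with probability at most $e^{-H_j}$. The sum over all levels and pairs is smaller than $\mathbb P(\pi\mathcal F\cap\tilde Y\ne\emptyset)$. We may therefore fix $u\in\mathcal F$ and a $\pi$ that is never bad, with $\pi u\in\tilde Y$.

We claim that $\pi V_j\in Z_j$ for all $j$ and $j_*$. For $j=0$, we have $\Psi(\pi V_0)\le\sqrt2$. Suppose the claim holds at $j$, so that $\mathbb P_\varpi(\pi\varpi V_j\in Z_j)\ge e^{-H_j}$.

- If $j\ne j_*$, apply Lemma 2 to $V_j$ and the set $\pi^{-1}Z_j$.
- If $j=j_*$, apply Lemma 3 to $U_j$ and the set $\{U:h(\pi U,Z)\le(j+1)\rho\}$, and then Minkowski's inequality.

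In both cases,

$$\Psi(\pi V_{j+1})\le(j+1)\rho+C\sqrt{t_j(H_j+\ell|\mathcal C_j|)}+2\le(j+2)\rho.$$

This proves the claim.

Each $V_{N+1}$ is block-constant, hence fixed by $\pi$. Let $V$ be the average of these pairs over $j_*$. By convexity, $\Psi(V)^2\le(N+2)^2\rho^2\le Ck\ell^5$. Moreover,

$$\Delta V^\xi=\beta+\alpha\circ\xi,\qquad\beta=\tfrac12\Delta(V^++V^-),\quad\alpha=\tfrac12\Delta(V^+-V^-).$$

*Step 4: the center $\beta$.* Averaging over cells preserves block averages, and each rounding changes them by at most $1/m$. On each cell, the column sums of $M$ and $U_{j_*}$ differ by at most $|\Sigma|\le26t_{j_*}$. So the special step changes the block averages of $\frac12(V^++V^-)$ by at most $C\Lambda/w$.

It follows that $\frac12(V^++V^-)$ is within $1/4$ of the block averages of $(u_+,u_-)$. This gives the assertion about $\beta$. By (a), it also shows that the entries of $V$ are at most $7$.

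*Step 5: the amplitude $\alpha$.* Take $j=j_*$ and a cell of size $a$. Let $x=\Delta U_j$ on this cell, with mean $\bar x$, and let $\mu$ separate its upper and lower values. Then

$$\sum|x_i-\bar x|\le2\sum|x_i-\mu|\le4a\,\Delta\Sigma.$$

Hence, on a block $J$, the sequence with special index $j$ ends with amplitude at least

$$\tfrac18\operatorname{avg}_J|\Delta U_j-\Delta U_{j+1}|-C\ell/m.$$

Since $\Delta U_{N+1}$ is constant on $J$, the triangle inequality gives

$$\sum_{j=0}^N\operatorname{avg}_J|\Delta U_j-\Delta U_{j+1}|\ge\operatorname{dev}_J\Delta U_0\ge1-1/m.$$

Therefore $\alpha\ge(1-1/m)/(8\ell)-C\ell/m\ge1/(10\ell)$.

*Step 6: change of distance.* For $W\in Z$, put $\mathcal E=\sqrt W-\sqrt{V^\xi}$. Entrywise, $W-V^\xi=2\sqrt{V^\xi}\,\mathcal E+\mathcal E^2$. Since $V^\xi\le7$,

$$\mathbb E\operatorname{dist}_D(\beta+\alpha\circ\xi,\tilde Y)\le C\Psi(V)/\sqrt D+\Psi(V)^2/D.$$

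This is at most $1/(10\ell)$ for $D=Ck\ell^7$ with $C$ large. By the argument for (3), lowering $\alpha$ to $1/(10\ell)$ does not increase the left side. ∎

*Proof of Proposition 9.* It suffices to show that one copy of the construction succeeds with probability at least $1/6$.

Add $\mathbf 1$ to $L$, so that $\dim L\le2k$, and put $\lambda=\eta/m^4$. Apply Lemma 4 repeatedly while more than $w$ indices remain. This gives deterministic blocks of the same sizes as ours. Each has a projector $P^J$ with diagonal at most $\Lambda/|J|$, where $\Lambda$ is a power of two and $k\le\Lambda\le Ck\ell$.

We may generate our random blocks as the images of these under a uniform permutation $\pi_0$. Let $\pi$ permute each random block uniformly and fix $J_0$. Then $\pi\pi_0$ is uniform. Hence, with probability at least $1/3$ over $\pi_0$,

$$\mathbb P_\pi(\pi\pi_0L\cap Y\ne\emptyset)\ge1/4.$$

Fix such a $\pi_0$, and rename $\pi_0L$ as $L$.

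We next classify the vectors $y\in L\cap[0,1]^m$. On each block $J$, let $\mu_J$ be a median of $y_J$, rounded down to a multiple of $\lambda$. Call $J$ *active* if $\operatorname{dev}_Jy\ge\eta/(4m)$. In that case, let $\sigma_J$ be the integer power of two with $\sigma_J\le\operatorname{dev}_Jy<2\sigma_J$. On an inactive block, $|y_i-\mu_J|\le\eta/2$.

These data take at most $e^{C\ell^2}$ values. So one class $\mathcal F_0$ satisfies $\mathbb P(\pi\mathcal F_0\cap Y\ne\emptyset)\ge e^{-C\ell^2}$. Let $I$ be the union of its active blocks, and define

$$Y_1=\{y\in Y:\ |y_i-\mu_J|\le\eta/2\text{ for every inactive }J\text{ and }i\in J\}.$$

This set is convex and contains every $\pi\mathcal F_0\cap Y$. If $I$ is empty, take any $y\in Y_1$ and go to the last paragraph.

Otherwise put $\tilde y_i=(y_i-\mu_J)/\sigma_J$ for $i\in J\subseteq I$. Let $\mathcal F$ and $\tilde Y$ be the images of $\mathcal F_0$ and $Y_1$ under this map. For $y\in\mathcal F_0$, we have $\operatorname{dev}_J\tilde y\ge1$ and $\operatorname{avg}_J|\tilde y|\le2+8m^{-3}$, so (a) holds. Since $y-\mu_J\mathbf 1\in L$,

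$$\|\tilde y_J-P^J\tilde y_J\|_2\le\lambda\sqrt m/\sigma_J\le m^{-2}.$$

Thus $\tilde y_J$ is within $m^{-2}$ of the set $W$ of Lemma 5. Taking products over the blocks gives $\|\tilde y\|_\infty\le4\Lambda$ and (b). A volume argument gives $W$ an $m^{-2}$-net of size at most $(1+6\Lambda m^2)^{2k}$, which yields (c).

Let $\beta$ and $D$ be given by Lemma 10. Viewing $\mu$ and $\sigma$ as block-constant vectors, put

$$Y'=10\ell(\tilde Y+\mu/\sigma)\subseteq\mathbb R^I_+,\qquad\beta'=10\ell(\beta+\mu/\sigma).$$

This pair satisfies (2). For $y\in\mathcal F_0$, non-negativity gives $1\ge\operatorname{avg}_Jy\ge\operatorname{dev}_Jy\ge\sigma_J$. Hence $5\ell\le\beta'\le2^{C\ell}$.

Apply Lemma 7 with $N=\lceil C\ell\rceil$. For $C_0$ large, $w\ge C_1D\ell^3$ and $2Nd\le w$, so enough tables are available. With probability at least $1/2$, a non-negative combination of buckets is within $\eta$ of $Y'$. Multiply its weights on each block $J$ by $\sigma_J/(10\ell)\le1$. The result is within $\eta$ of $y_I$ for some $y\in Y_1$.

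On each inactive block $J$, give weight $\mu_J$ to all buckets of one table. For $i\in J_0$, give weight $y_i$ to the row $e_i^\top$. The resulting vector $S^\top z$ is within $\eta$ of $y$. ∎

### 4.2. Bounding the projected optimization problem

Let

$$g(y)=\inf_{x\in X}\{c^\top x-y^\top(Ax-b)\}$$

be the Lagrangian dual function. We can now state the main theorem.

**Theorem 12.** Let $S$ be the matrix defined above, with the number of rows given by (6). Let $\Phi$ be any exchangeable random real $k\times m$ matrix, and let $\tau\in\mathbb R$.

(i) Let $X$ be convex. Suppose that, with probability at least $1/2$, the row space of $\Phi$ contains some $y\in[0,B]^m$ with $g(y)\ge\tau$. Then, with probability at least $1-\delta$, every feasible point $x$ of $\mathcal P_S$ satisfies

$$c^\top x\ge\tau-\eta B\|Ax-b\|_1.$$

(ii) Assume Hypothesis 8, let $0<\varepsilon\le1/2$, and take $\eta=\varepsilon/\kappa$. If $\mathbb P(v(\mathcal R_\Phi)\ge\tau)\ge1/2$, then, with probability at least $1-\delta$,

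$$\tau-\varepsilon(c^\top x_0-\tau)\le v(\mathcal P_S)\le v(\mathcal P).$$

*Proof.* (i) The case $B=0$ is immediate, so let $B>0$. The set $Y=\{y\in[0,B]^m:g(y)\ge\tau\}$ is convex. Permuting the columns of $\Phi$ at random does not change its law. So some realization has a row space $L$ such that $\pi L$ meets $Y$ for at least half of all permutations $\pi$.

Proposition 9, applied to $Y/B$, gives $z\ge0$ and $y\in Y$ with $\|S^\top z-y\|_\infty\le\eta B$. For $x$ feasible in $\mathcal P_S$,

$$c^\top x\ge\tau+y^\top(Ax-b)\ge\tau+z^\top S(Ax-b)-\eta B\|Ax-b\|_1,$$

and $z^\top S(Ax-b)\ge0$.

(ii) The problem $\mathcal R_\Phi$ has finite value. A small perturbation of $x_0$ gives it a feasible point in the relative interior of $X\times\mathbb R^m_+$. Its equality constraints therefore have a Lagrange multiplier $z$ [14, Theorem 28.2].

Minimizing the Lagrangian over $s\ge0$ shows that $y=\Phi^\top z\ge0$ and $g(y)=v(\mathcal R_\Phi)$. If $g(y)\ge\tau$, evaluating at $x_0$ gives $s_0\|y\|_1\le c^\top x_0-\tau$. Now apply (i) with $B=(c^\top x_0-\tau)/s_0$. The upper bound holds because $S\ge0$. ∎

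The semidefinite blocks can be compressed at the same time, as in [13]. Let $X=\{x\in X_0:M_i(x)\succeq0\text{ for all }i\}$, with $X_0$ compact and convex and the $M_i$ affine. Compute $\kappa$ over $X_0$. Let $X_T$ be defined by the constraints $T_iM_i(x)T_i^\top\succeq0$ instead, where $T=(T_i)$ is random and independent of $\Phi$ and of $S$.

**Corollary 13.** Replace $X$ by $X_T$ in both $\mathcal R_\Phi$ and $\mathcal P_S$. If $\mathbb P(v(\mathcal R_\Phi)\ge\tau)\ge1-\delta'$, then the conclusion of Theorem 12(ii) holds with probability at least $1-\delta-2\delta'$.

*Proof.* By Markov's inequality, $\mathbb P(v(\mathcal R_\Phi)\ge\tau\mid T)\ge1/2$ except with probability $2\delta'$. Apply the theorem conditionally on $T$, using $x_0\in X\subseteq X_T\subseteq X_0$. ∎

In particular, every deterministic lower bound that holds with high probability for the projection of [13] carries over to ours, up to the stated accuracy.

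## 5. The case of few variables

### 5.1. An exact bound

When $n$ is small and $\Phi\ge0$, a simpler matrix gives an exact result with size nearly linear in $k$. The argument also covers many second-order cone constraints or small semidefinite constraints, a case raised in the conclusion of [13].

Let $X\subseteq\mathbb R^n$ be closed and convex, and let $\mathcal K$ be a closed convex cone. Replace $Ax\ge b$ by constraints $r_i(x)\in\mathcal K$, $i\in[m]$, with $r_i$ affine. For $\Phi\ge0$, the problem $\mathcal P_\Phi$ now requires $\sum_i\Phi_{ai}r_i(x)\in\mathcal K$ for each row $a$.

Let $S'$ have $K$ independent rows. To draw one, choose $j\in[m]$ with probability proportional to $1/j$, and take the indicator of a uniformly random $j$-subset.

**Theorem 14.** Let $p=1/(2k(1+\ln m))$ and $K\ge Cp^{-1}(n\ln(2/p)+\ln(1/\delta))$. If $\Phi$ is a non-negative exchangeable $k\times m$ matrix with $\mathbb P(v(\mathcal P_\Phi)\ge\tau)\ge1/2$, then $\mathbb P(v(\mathcal P_{S'})\ge\tau)\ge1-\delta$.

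*Proof.* Fix $\tau'<\tau$ and a point $x$ of $X'=\{x\in X:c^\top x\le\tau'\}$. Some row $\phi$ of $\Phi$ is violated at $x$ with probability at least $1/(2k)$.

Order the indices by decreasing $\phi_i$, breaking ties at random. This order is uniform. Let $s_1,\dots,s_m$ be the corresponding partial sums of the $r_i(x)$. Summation by parts writes $\sum\phi_ir_i(x)$ as a non-negative combination of the $s_j$. So some $s_j$ lies outside $\mathcal K$ with probability at least $1/(2k)$.

We now use the cyclic-shift argument of Spitzer [16]. Among the $j$ cyclic shifts of the first $j$ terms, at most one leaves $\mathcal K$ for the first time at step $j$. Indeed, two such shifts would express $s_j$ as a sum of two elements of $\mathcal K$. Hence

$$\frac1{2k}\le\sum_{j=1}^m\frac{\mathbb P(s_j\notin\mathcal K)}j.$$

Thus each $x\in X'$ violates a row of $S'$ with probability at least $p$.

We conclude as in the scenario approach [5]. Suppose some point of $X'$ satisfies all rows, and let $x^*$ be the one of least norm. Apply Helly's theorem to the $K$ constraint sets and to $\{x\in X':\|x\|_2<\|x^*\|_2\}$. It shows that $x^*$ is already the least-norm point for a subset of at most $n$ rows.

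For a fixed subset, this point is independent of the other rows. So the event has probability at most $(eK/n)^n(1-p)^{K-n}\le\delta$. Let $\tau'$ increase to $\tau$. ∎

### 5.2. Interpretation of the bounds

We first compare with the estimate behind the main theorem of [13]. Let $y^*$ be an optimal multiplier and $A_j$ the $j$th column of $A$. In their notation, the linear block contributes at most $\varepsilon\alpha\|A_j\|_2\|y^*\|_2$ to the error in the $j$th dual constraint [13, Section 4.1]. By the definition of $\alpha$ and the inequality $\|y^*\|_1\ge m\min_iy_i^*$, this bound is at least

$$\frac{16\varepsilon m}k\,\|A_j\|_1\|y^*\|_\infty.$$

Their hypotheses make the first factor at least of order $1/\varepsilon$.

For our matrix, with probability at least $1-\delta$, some multiplier has error at most

$$\|A_j\|_1\min\big(\|y^*\|_\infty,\ \|y^*\|_1/k\big).$$

The first term comes from $z=0$. The second is the classical Count-Min estimate [7]. In one copy, give each bucket its $y^*$-mass divided by $w$, and keep $y^*$ on $J_0$. With probability at least $1/2$, no pair collides in more than $w/k$ tables, and then $0\le S^\top z-y^*\le\|y^*\|_1/k$.

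The projected values differ as well. Minimize $x\in[0,2]$ subject to $m/2$ copies of $x\ge1$ and $m/2$ copies of $x\ge0$. The value is $1$. By chi-square concentration, a squared Gaussian row gives a bound above $0.6$ with probability $e^{-\Omega(m)}$. So the matrix of [13] needs exponentially many rows to exceed $0.6$. In contrast, a single sampled constraint is exact with probability $1/2$. Theorem 12 with $k=1$ therefore gives the value $1-\varepsilon$ with polylogarithmically many rows.

Finally, a superlinear overhead cannot be avoided in Theorem 12. A similar cost of non-negativity is known for restricted isometries [1].

**Proposition 15.** Let $q\ge4$ and $m=q^2$. There is an LP satisfying Hypothesis 8, with $\kappa\le q^4$ and $c^\top x_0=2$, such that:

1. some exchangeable $\Phi$ with $O(q\log q)$ rows has $\mathbb P(v(\mathcal R_\Phi)\ge0.9)\ge1/2$;
2. every non-negative exchangeable $S$ with $K$ rows has $\mathbb P(v(\mathcal P_S)\ge1/2)\le3K/q^{3/2}$.

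*Proof.* Let $E=\{2,\dots,q+1\}$ and $F=\{q+2,\dots,m\}$. Minimize $x_1$ subject to the $m$ inequalities $x\ge e_1$, over

$$X=\Big\{x\in\mathbb R^m_+:\ x_1\le2,\ \sum_Ex_i\le q^2,\ \sum_Fx_i\le\sqrt q\Big\}.$$

Take $x_0$ with first entry $2$ and all other entries $\sqrt q/m$. For $y\ge0$,

$$g(y)=\min(y_1,2-y_1)-q^2\max_Ey_i-\sqrt q\max_Fy_i.$$

Let $\Phi$ consist of $\mathbf 1^\top$ and a standard Gaussian matrix $G$ with $k=\lceil Cq\ln q\rceil$ rows. Put $\gamma=1/(20\sqrt q)$. Let $z$ be the least-norm vector for which $y=\gamma\mathbf 1+G^\top z$ has $y_1=1$ and $y_E=0$.

With probability at least $0.9$, the first $q+1$ columns of $G$ have least singular value at least $\sqrt k/2$ [19], and then $\|z\|_2\le4/\sqrt k$. The other columns are independent of $z$, so $0\le y_i\le2\gamma$ on $F$ with conditional probability at least $0.9$. Then $g(y)\ge0.9$, and weak duality proves the first claim.

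If $v(\mathcal P_S)\ge1/2$, LP duality gives $y=S^\top z$ with $z\ge0$ and $g(y)\ge1/2$. Then $y_1>0$, $\sum_Ey_i\le y_1/q$, and $y_i\le y_1/\sqrt q$ for all $i\ne1$.

Sort each row of $S$ in decreasing order, breaking ties at random. The rows in which an index of $E$ precedes index $1$ contribute at most $y_1/q$ to $y_1$ in total. The expected number of other rows is $K/(q+1)$.

Except with probability $K/m$, index $1$ is first in no row. In that case each row contributes at most $y_1/\sqrt q$ to $y_1$, so at least $\sqrt q/2$ of the other rows are needed. Markov's inequality completes the proof. ∎

## 6. Conclusion and future works

One random $0/1$ aggregation matches, on each instance, the value of every exchangeable linear projection of the inequalities. Its size does not depend on the number of variables. Since any universal aggregation can be symmetrized, the optimal exponent of $k$ lies between $3/2$ and $2$. We have not closed this gap.

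We did not optimize the logarithmic factors in (6), and they are too large for direct numerical use. We also make no optimality claim for the compression of a single large semidefinite block. It would be interesting to prove an analogue of Theorem 12 in that setting, with orthogonal invariance in place of exchangeability.

## References

1. Z. Allen-Zhu, R. Gelashvili, S. Micali, N. Shavit, Johnson–Lindenstrauss compression with neuroscience-based constraints, arXiv:1411.5383.
2. J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. F. Yang, Streaming symmetric norms via measure concentration, STOC, 2017.
3. A. Bluhm, D. Stilck França, Dimensionality reduction of SDPs through sketching, arXiv:1707.09863.
4. J. Bourgain, J. Lindenstrauss, V. Milman, Approximation of zonoids by zonotopes, Acta Math. 162 (1989).
5. G. Calafiore, M. Campi, The scenario approach to robust control design, IEEE Trans. Automat. Control 51 (2006).
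6. M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, ITCS, 2015.
7. G. Cormode, S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications, J. Algorithms 55 (2005).
8. S. S. Dey, J. Xu, Random projection with linear equalities and inequalities, arXiv:2610.09324.
9. M. Guedes-Ayala, P.-L. Poirion, L. Schewe, A. Takeda, Sparse sub-Gaussian random projections for semidefinite programming relaxations, arXiv:2406.14249.
10. P. Indyk, D. Woodruff, Optimal approximations of the frequency moments of data streams, STOC, 2005.
11. K. Joag-Dev, F. Proschan, Negative association of random variables with applications, Ann. Statist. 11 (1983).
12. L. Liberti, P.-L. Poirion, K. Vu, Random projections for conic programs, arXiv:2101.04182.
13. P.-L. Poirion, B. F. Lourenço, A. Takeda, Random projections of linear and semidefinite problems with linear inequalities, arXiv:2007.00242.
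14. R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
15. Z. Song, R. Wang, L. F. Yang, H. Zhang, P. Zhong, Efficient symmetric norm regression via linear sketching, arXiv:1910.01788.
16. F. Spitzer, A combinatorial lemma and its application to probability theory, Trans. Amer. Math. Soc. 82 (1956).
17. M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS 81 (1995).
18. J. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
19. R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
20. K. Vu, P.-L. Poirion, L. Liberti, Random projections for linear programming, Math. Oper. Res. 43 (2018).
21. K. Vu, L. Liberti, P.-L. Poirion, M. Roland, A. Takeda, Rank transitions in randomly projected linear programs, arXiv:2612.27399.
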